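# Exact Graphical Conditions for Preferring the Back Door Criterion to the Conditional IV Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuroki and Cai gave a sufficient graphical condition for the back door criterion to estimate a total effect at least as accurately as the conditional instrumental variable (IV) method. This paper gives two necessary and sufficient conditions in the same linear model. The first decides in polynomial time whether a given back door set is always at least as accurate as a given conditional IV estimator, provided that the IV covariates are ancestors of the response or of the back door set. When it fails, the variance ratio is unbounded. The second needs no such proviso. It decides in linear time whether a given conditional IV estimator can ever outperform all observed back door sets at once. When it cannot, one explicit back door set is always at least as accurate.

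## 1 INTRODUCTION

A path diagram often offers several ways to estimate the total effect of a treatment $X$ on a response $Y$. One may adjust for a set $S$ that satisfies the back door criterion (Pearl, 2000), or use a conditional instrumental variable $Z$ given covariates $T$ (Brito and Pearl, 2002). The two estimators can differ greatly in asymptotic variance, so it is useful to know when the graph alone determines the better one.

Kuroki and Cai (2004) proved that adjustment is at least as accurate when two d-separations hold. Henckel et al. (2022) gave more general sufficient conditions for comparing two adjustment sets, and found an optimal set for diagrams without hidden variables. Henckel et al. (2024) gave sufficient conditions for comparing two conditional IV estimators. For diagrams with hidden variables, Runge (2021), Smucler et al. (2022) and Kim et al. (2026) studied when an optimal adjustment set exists, but they compare adjustment sets only with each other. To our knowledge, the published conditions for comparing adjustment with the conditional IV method are all merely sufficient.

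This paper gives exact answers to two questions.

1. *Is a given back door set always at least as accurate as $(Z,T)$?* Theorem 1 answers this with one d-separation and the absence of a configuration of three paths, called a tripod. The condition is sufficient for every $T$ and contains that of Kuroki and Cai. It is necessary whenever $T$ consists of ancestors of $Y$ or $S$.
2. *Is the best observed back door set always at least as accurate as $(Z,T)$?* Here the best set may depend on the unknown parameters. Theorem 2 answers this for every diagram, every set of hidden variables and every $T$.

Section 2 sets up the comparison and Section 3 proves the theorems. Section 4 gives examples, one of which shows that d-separations among the sets involved cannot replace the tripod condition.

## 2 IDENTIFIABILITY CRITERIA AND THEIR VARIANCES

### 2.1 PATH DIAGRAM

The Appendix collects our graph terminology and two standard descriptions of d-separation, labelled (D1) and (D2).

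**DEFINITION 1**

A path diagram is a directed acyclic graph $G$ together with the equations

$$V_i=\sum_{j\in \mathrm{pa}(i)}\alpha_{ij}V_j+\epsilon_i ,$$

where the $V_i$ are scalar and the errors $\epsilon_i\sim N(0,\omega_i)$ are independent, with $\omega_i>0$. A parameter is a value of $(\alpha,\omega)$. □

We identify a vertex $i$ with its variable $V_i$, put $\alpha_{ij}=0$ for absent arrows, and write $\sigma^2(k\mid C)$ for the conditional variance of $k$ given a set $C$. Arrows may have coefficient zero. This convention does not affect the theorems, because our counterexamples are strict inequalities and survive small perturbations.

### 2.2 IDENTIFIABILITY CRITERIA

Let $Y\ne X$ be a descendant of $X$ in $G$, and let $H$ be $G$ without the arrows leaving $X$. Throughout, $S$, $T$ and $Z$ are sets of nondescendants of $X$ in $G$. The sets $Z$ and $T$ are disjoint, but $S$ may meet both.

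**DEFINITION 2**

$S$ is a back door set if it d-separates $X$ from $Y$ in $H$. $Z$ is a conditional IV given $T$ if, in $H$, $T$ d-separates $Z$ from $Y$ and does not d-separate $Z$ from $X$. □

From now on, $Z$ is a fixed conditional IV given $T$. **Ancestors, d-separations and variances refer to $H$ unless another graph is named.** Passing from $G$ to $H$ replaces $Y$ by $Y-\tau X$, where $\tau$ is the total effect. It leaves $X$ and its nondescendants unchanged, and every parameter of $H$ arises in this way.

For sample size $n$, least squares with a back door set $S$ and two-stage least squares with $(Z,T)$ have asymptotic variances

$$a.var(\hat\tau_S)=\frac{\sigma^2(Y\mid S)}{n\,\sigma^2(X\mid S)},\qquad a.var(\hat\tau_{Z\mid T})=\frac{\sigma^2(Y\mid T)}{n\,\kappa},$$

where $\kappa=\sigma^2(X\mid T)-\sigma^2(X\mid Z\cup T)$. See Kuroki and Cai (2004) for one instrument and Henckel et al. (2024) for several. The ratio of the first variance to the second is

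$$\Lambda(S)=N(S)M(S),\qquad N(S)=\frac{\sigma^2(Y\mid S)}{\sigma^2(Y\mid T)},\qquad M(S)=\frac{\kappa}{\sigma^2(X\mid S)}. \tag{1}$$

We use (1) also when $\kappa=0$. We say that $S$ *dominates* $(Z,T)$ if $\Lambda(S)\le1$ for every parameter. The reverse domination never occurs, since $\Lambda(S)\to0$ as $\omega_X\to\infty$.

## 3 SELECTION OF IDENTIFIABILITY CRITERIA

### 3.1 LEMMAS

We start with two standard variational formulas.

**LEMMA 1**

Let $k\notin C$, and put $e_i(v)=v_i-\sum_j\alpha_{ij}v_j$. Then

$$\sigma^2(k\mid C)=\min\Big\{\sum_i\omega_iu_i^2:\ u_j-\sum_i\alpha_{ij}u_i=\mathbf 1\{j=k\}\text{ for all }j\notin C\Big\}, \tag{2}$$

$$1/\sigma^2(k\mid C)=\min\Big\{\sum_i e_i(v)^2/\omega_i:\ v_k=1,\ v_j=0\text{ for all }j\in C\Big\}. \tag{3}$$

In particular, $\sigma^2(k\mid C)$ does not depend on the coefficients of arrows leaving $C$. □

**PROOF**

Since $\sum_iu_i\epsilon_i=\sum_j(u_j-\sum_i\alpha_{ij}u_i)V_j$, formula (2) is the least squares problem for $k$ on $C$. The objective in (3) is $v'\Sigma^{-1}v$, where $\Sigma$ is the covariance matrix. Minimizing over the free coordinates leaves the $(k,k)$ entry of the inverse covariance matrix of $\{k\}\cup C$. Q.E.D.

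The next two lemmas are used to construct parameters.

**LEMMA 2**

Let $k\notin B\cup C$ and $B\subseteq\mathrm{An}(C\cup\{k\})$. Fix a parameter $\theta$ and $\varepsilon>0$. By an arbitrarily small perturbation of $\theta$, followed by a change of coefficients on arrows leaving $B$, one can achieve

$$\sigma^2(k\mid C)<\sigma^2_\theta(k\mid B\cup C)+\varepsilon .$$

□

**PROOF**

Write $V_k-\sum_{j\in B\cup C}b_jV_j=\sum_iu_i\epsilon_i$, where $b$ is the vector of regression coefficients under $\theta$. For $i\in\mathrm{An}(C\cup\{k\})$, the coefficient $u_i$ is a nonzero polynomial in $(\alpha,b)$. Perturb $(\alpha,b)$ so that all these $u_i$ are nonzero and $\sum_i\omega_iu_i^2$ rises by less than $\varepsilon$.

Now keep $u$ fixed. It satisfies the constraints of (2) outside $B\cup C$. Each $j\in B\setminus C$ has a child $i$ with $u_i\ne0$, so $\alpha_{ij}$ can be reset to satisfy the constraint at $j$. No other constraint involves this coefficient. Then $u$ is feasible in (2). Q.E.D.

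This operation can be made to preserve finitely many strict inequalities among conditional variances that do not depend on arrows leaving $B$.

**LEMMA 3**

Let $C$ be disjoint from $B\cup\{k\}$. Suppose that $k\in B$, or that $k$ is d-connected to $B$ given $C$. For each $\varepsilon>0$ there is a parameter with

$$\sigma^2(k)=1,\qquad\sigma^2(k\mid C)>1-\varepsilon,\qquad\sigma^2(k\mid B\cup C)<\varepsilon,$$

in which all arrows into vertices outside $\mathrm{An}(B\cup C\cup\{k\})$ have coefficient zero. □

**PROOF**

If $k\in B$, take all coefficients zero and all error variances 1. Otherwise we use a path with tails, as in the completeness proof for d-separation (Geiger and Pearl, 1990). Choose a d-connecting path $p$ from $k$ to $B$. For each collider choose a *tail*, a directed path from it that meets $C$ exactly at its last vertex. Minimize first the number of colliders and then the total length of the tails.

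If a tail returned to $p$, we could reroute $p$ along it up to the first return. This would remove a collider, or replace it by one with a shorter tail. If two tails met off $p$, rerouting through their first meeting point would reduce the number of colliders. Hence the tails are disjoint and meet $p$ only where they start.

Let $r_0,\dots,r_m$ be the vertices of $p$ with no incoming arrow on $p$, listed from $k$. Give $r_j$ variance $\lambda^j$, and give the other vertices of $p$ and of the tails error variance $\eta$. Put coefficient 1 on the arrows of $p$ and of the tails, and 0 elsewhere.

As $\eta\to0$, $V_k$ tends to $V_{r_0}$, the ends of the tails tend to $V_{r_{j-1}}+V_{r_j}$ for $1\le j\le m$, and the end of $p$ in $B$ tends to $V_{r_m}$. Therefore

$$\sigma^2(k)\to1,\qquad \sigma^2(k\mid B\cup C)\to0,\qquad \sigma^2(k\mid C)\to\Big(\sum_{j=0}^m\lambda^{-j}\Big)^{-1}.$$

Take $\lambda$ large, then $\eta$ small, and rescale the error variances by a common factor. Q.E.D.

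We next separate the parts of the graph that control $M$ and $N$. Define

$$\Delta=Z\cup\{i\notin Z\cup T: i\text{ is d-connected to }Z\text{ given }T\},\qquad A_0=\mathrm{An}(\{Y\}\cup T).$$

Thus $X\in\Delta$ and $Y\notin\Delta$. Let $J$ consist of $\Delta$ and its children. Two properties follow from (D2).

* (P1) $J\subseteq\Delta\cup T$.
* (P2) All parents of a vertex $i\in J\cap\mathrm{An}(\{Y\}\cup Z\cup T)$ lie in $\Delta\cup T$.

For (P1), extend an open walk by one arrow. For (P2) with $i\in T$, use $i$ as a collider. For (P2) with $i\in\Delta$, note that by (P1) any directed path from $i$ to $Y$ meets $T$. So $i$ has a directed path to $Z\cup T$, which we stop at its first vertex in that set. If this vertex is in $T$, extend an open walk from $Z$ to $i$ down the path and back. If it is in $Z$, walk up from it to $i$. Either walk continues to any parent of $i$ outside $T$.

Let $H_X$ have vertex set $J$ and the arrows leaving $\Delta$. Let $H_Y$ have vertex set $A_0\setminus\Delta$ and the arrows into $A_0\setminus J$. These graphs share only the vertices of $T\cap J$, which have no children in $H_X$ and no parents in $H_Y$. We write $\sigma_X^2,M_X$ and $\sigma_Y^2,N_Y$ for quantities computed in models on these graphs, dropping absent vertices from conditioning sets.

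**LEMMA 4**

1. Every vertex of $\Delta\setminus Z$ is d-connected to $Z$ given $T\cap J$ in $H_X$.
2. Every vertex of $H_Y$ is an ancestor of $\{Y\}\cup T$ in $H_Y$. A path from $Y$ in the moral graph of $A_0$ with no inner vertex in $T$ is also a path in the moral graph of $H_Y$.
3. For any parameters on $H_X$ and $H_Y$, there is a parameter on $H$ with $\Lambda(S)\ge N_Y(S)M_X(S)$ for all $S$. □

**PROOF**

Part 1 holds because every arrow of an open walk from $Z$ leaves a vertex of $\Delta$.

For part 2, let $j\in A_0\setminus(\Delta\cup T)$. By (P1) and (P2), neither $j$ nor any child of $j$ in $A_0$ belongs to $J$. So $j$ has the same children and moral neighbours in $H_Y$ as in $A_0$. Both claims follow by induction along paths.

For part 3, rescale each variable of $T\cap J$ in the first model so that its error variance equals its variance in the second. Combine the two systems of equations, and give all remaining arrows coefficient zero.

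The variables in $J$ then have the law of the first model. Those in $A_0\setminus J$ are functions of $T\cap J$ and of errors independent of $J$. Hence $\kappa$ is as in the first model, and $\sigma^2(X\mid S)\le\sigma_X^2(X\mid S)$.

Given $\Delta$, the variables in $A_0\setminus\Delta$ have the covariance matrix of the second model. The variables outside $J\cup A_0$ are independent noise. Hence

$$\sigma^2(Y\mid T)=\sigma^2(Y\mid T\cup\Delta)=\sigma_Y^2(Y\mid T),\qquad \sigma^2(Y\mid S)\ge\sigma^2(Y\mid S\cup\Delta)=\sigma_Y^2(Y\mid S).$$

Q.E.D.

### 3.2 SUFFICIENT CONDITIONS: REVIEW

The following is Proposition 2 of Kuroki and Cai (2004), where $Z$ is a single variable.

**PROPOSITION 1**

Let $S$ be a back door set. If, in $G$, $T$ d-separates $X$ from $S$ and $S\cup\{X\}$ d-separates $T$ from $Y$, then $S$ dominates $(Z,T)$. □

These hypotheses do not involve $Z$. They make adjustment for $T$ consistent, so the result can be read as a comparison of $S$ with $T$, followed by a comparison of least squares with two-stage least squares for the same covariates. The rules of Henckel et al. (2022, 2024) allow longer chains of such steps. Section 4 exhibits a domination that these chains miss.

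### 3.3 ONE BACK DOOR SET vs. CONDITIONAL IV METHOD: NEW RESULTS

Form a graph $D$ as follows. Restrict $H$ to $\mathrm{An}(\{X\}\cup Z\cup S\cup T)$ and delete the arrows leaving $T$. Add a vertex $z^*$ with parents $Z$ and a vertex $s^*$ with parents $S\setminus T$. The sinks of $D$ are $X$, $z^*$, $s^*$ and the vertices of $T$.

Partition the vertices of $D$ into *blocks*, treating children before their parents:

* A sink starts a new block.
* A non-sink whose children all lie in one block joins that block.
* Any other vertex is called a *fork* and starts a new block.

The vertex that starts a block is its *root*, and $[i]$ denotes the block of $i$. This is the grouping by post-dominators familiar from flow graphs.

**DEFINITION 3**

The block graph $F$ is the undirected bipartite graph with one node for each block and one for each fork. A fork is adjacent to its own block and to the blocks of its children. The terminals are $[X]$, $[z^*]$ and $[s^*]$.

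A *tripod* consists of a fork, called its centre, and three paths in $F$ from the centre to the three terminals, any two of which share only the centre. These paths are its legs. □

Every fork has at least three neighbours in $F$.

Let $\Theta\subset\mathbb R^2$ be the closed triangle with corners $(0,0)$, $(1,0)$ and $(0,1)$. A *direction system* assigns a nonzero vector $d_b\in\mathbb R^2$ to each block $b$, with

$$d_{[X]}=(1,1),\qquad d_{[z^*]}=(1,0),\qquad d_{[s^*]}=(0,1).$$

**LEMMA 5**

Suppose that $F$ has no tripod. For every direction system, one can assign points $\varphi\in\Theta$ to the nodes of $F$ so that

1. $d_b\cdot\varphi_j=d_b\cdot\varphi_b$ whenever a fork $j$ is adjacent to a block $b$, and
2. $d_b\cdot\varphi_b$ equals $1,0,0$ for $b=[X],[z^*],[s^*]$, respectively. □

**PROOF**

Call a connected set of non-terminal nodes *thin* if it has at most two neighbours outside itself. By Menger's theorem, each fork is separated from the terminals by at most two other nodes, possibly terminals themselves. So each fork lies in a thin set.

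Let $P$ and $P'$ be thin, and let $P'$ contain an outside neighbour $w$ of $P$. We claim that $P\cup P'$ is thin. This is clear if $P\subseteq P'$. Otherwise, since $P\cup\{w\}$ is connected, $P$ contains an outside neighbour of $P'$. Each of the two sets then contributes at most one outside neighbour to the union, which proves the claim.

Let $\mathcal C$ be the set of nodes that lie in no thin set. It consists of blocks and contains the terminals. By the claim, the outside neighbours of a maximal thin set lie in $\mathcal C$. Hence every component of $F-\mathcal C$ is thin.

For $d=(d^1,d^2)\neq0$, define the segment

$$\ell(d)=\{\varphi\in\Theta:\ d\cdot\varphi=\mathrm{median}(0,d^1,d^2)\}.$$

The numbers $0,d^1,d^2$ are the values of $d\cdot\varphi$ at the corners. So $\ell(d)$ joins a corner to a point of the opposite side. Any two such segments meet.

For $b\in\mathcal C$, choose any $\varphi_b\in\ell(d_b)$. A component of $F-\mathcal C$ has at most two neighbours $b\in\mathcal C$. Give all its nodes one point of $\Theta$ common to their segments $\ell(d_b)$. Both properties follow. Q.E.D.

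**LEMMA 6**

If $F$ has no tripod, then for every parameter

$$\sigma^2(X\mid T)\le\sigma^2(X\mid Z\cup T)+\sigma^2(X\mid S\cup T). \tag{4}$$

If $F$ has a tripod, the ratio of the right side to the left side can be made arbitrarily small. □

**PROOF**

We work in the model on $\mathrm{An}(\{X\}\cup Z\cup S\cup T)$.

*Suppose that there is no tripod.* Let $u^1$ and $u^2$ attain (2) for $\sigma^2(X\mid Z\cup T)$ and $\sigma^2(X\mid S\cup T)$, and put $u_i=(u_i^1,u_i^2)$. Since $X$ has no children, $u_X=(1,1)$.

Put $u_{z^*}=(1,0)$ and $u_{s^*}=(0,1)$. We can choose coefficients for the arrows into $z^*$ and $s^*$ so that

$$u_j=\sum_{i:\ j\to i\text{ in }D}\alpha_{ij}u_i\qquad\text{for every non-sink }j. \tag{5}$$

Indeed, a coordinate of (5) either is a constraint in (2) or contains one of these new coefficients.

By (5), the vectors $u_i$ in a block are multiples of the vector at its root. So there is a direction system with $u_i\in\mathbb R\,d_{[i]}$ for all $i$. Take the points given by Lemma 5 and put $w_i=u_i\cdot\varphi_{[i]}$. Then $w_X=1$ and $w_{z^*}=w_{s^*}=0$.

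Take the inner product of (5) with $\varphi_j$ if $j$ is a fork, and with $\varphi_{[j]}$ otherwise. This gives $w_j=\sum_i\alpha_{ij}w_i$ at every non-sink. Thus $w$ is feasible in (2) for $\sigma^2(X\mid T)$. Points of $\Theta$ have norm at most 1, so $w_i^2\le(u_i^1)^2+(u_i^2)^2$. This proves (4).

*Suppose that there is a tripod.* Choose one with the fewest nodes. Put $d_b^0=(1,1)$, $(1,0)$ and $(0,1)$ for blocks on the legs to $[X]$, $[z^*]$ and $[s^*]$, respectively. Put $d_b^0=(1,-1)$ for all other blocks.

Orient the first leg towards the centre and the other two away from it. For a fork $j$ on the tripod and an adjacent block $b$, let $m_{bj}^0=1$ if a leg runs from $j$ directly to $b$, let $m_{bj}^0=-1$ if a leg runs from $b$ directly to $j$, and let $m_{bj}^0=0$ otherwise. Then

$$\sum_bm_{bj}^0d_b^0=0,\qquad\text{and}\qquad\sum_jm_{bj}^0=-\mathbf 1\{b=[X]\}\quad\text{for }b\ne[z^*],[s^*]. \tag{6}$$

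The vectors $d_b^0$ of the blocks adjacent to a fork on the tripod span $\mathbb R^2$. This is clear at the centre. Any other such fork has at least three neighbours, and by minimality only two of them lie on its own leg.

For $\delta>0$, choose a direction system $d$ within $\delta$ of $d^0$ whose vectors are pairwise non-parallel. For every fork $j$, choose numbers $m_{bj}$, indexed by its adjacent blocks, such that

$$\sum_bm_{bj}d_b=0,\qquad m_{[j]j}\ne0. \tag{7}$$

This is possible because the directions of two blocks containing children of $j$ span $\mathbb R^2$. For forks on the tripod we can also arrange that $m_{bj}\to m_{bj}^0$ as $\delta\to0$. To do so, use the spanning property to correct two entries of $m^0_{\cdot j}$ by $O(\delta)$. Then, if necessary, add a sufficiently small multiple of a solution of (7).

Define a parameter as follows.

* All error variances are 1.
* Each non-root has coefficient 1 on one of its outgoing arrows in $D$.
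* For each fork $j$ and adjacent block $b\ne[j]$, one arrow from $j$ into $b$ has coefficient $-m_{bj}/m_{[j]j}$.
* All other coefficients are zero.

The vectors $u_i=d_{[i]}$ satisfy (5). Their two coordinates are therefore feasible in (2) for the two terms on the right of (4). So the right side stays bounded as $\delta\to0$.

For the left side we use (3). Put $v_X=1$, put $v_j=m_{[j]j}$ at forks on the tripod, and put $v_j=0$ at the other forks and on $T$. Define $v$ at non-roots, in topological order, by $e_i(v)=0$. Each non-root passes its total input to one child in the same block, so all input to a block reaches its root. For the root $r\ne z^*,s^*$ of a block $b$, this gives

$$e_r(v)=\mathbf 1\{r=X\}+\sum_jm_{bj},$$

where $j$ ranges over the forks on the tripod that are adjacent to $b$. By (6), this tends to zero. Hence $\sigma^2(X\mid T)\to\infty$. Q.E.D.

For empty $T$, inequality (4) is related to known covariance constraints on variables with no common ancestor (Kela et al., 2020). Lemma 6 allows conditioning and determines exactly the graphs in which (4) holds.

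**THEOREM 1**

Let $S$ be a back door set, and consider the following conditions.

* (a) $S\cap A_0$ d-separates $Y$ from $T\setminus S$ in $H$.
* (b) The block graph has no tripod.

Then:

1. If (a) and (b) hold, $S$ dominates $(Z,T)$.
2. If (a) fails, $\sup\Lambda(S)=\infty$.
3. If (b) fails and $T\subseteq\mathrm{An}_G(\{Y\}\cup S)$, then $\sup\Lambda(S)=\infty$.

In particular, when $T\subseteq\mathrm{An}_G(\{Y\}\cup S)$, the set $S$ dominates $(Z,T)$ if and only if (a) and (b) hold. □

**PROOF**

*Part 1.* By (a),

$$\sigma^2(Y\mid S)\le\sigma^2(Y\mid S\cap A_0)=\sigma^2(Y\mid (S\cap A_0)\cup T)\le\sigma^2(Y\mid T).$$

By (b) and Lemma 6, $\kappa\le\sigma^2(X\mid S\cup T)\le\sigma^2(X\mid S)$. So $N(S)\le1$ and $M(S)\le1$.

*Part 2.* Let $\varepsilon>0$ be small. By (D1), the moral graph of $A_0$ has a path from $Y$ to $T\setminus S$ that avoids $S$. Stop it at its first vertex in $T$. Let $S'$ be the part of $S$ in $H_Y$. By Lemma 4(2) and (D1), $Y$ is d-connected to $T\setminus S$ given $S'$ in $H_Y$.

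Lemma 3 gives a parameter with $\sigma_Y^2(Y\mid S')>1-\varepsilon$ and $\sigma_Y^2(Y\mid S'\cup T)<\varepsilon$. Lemma 2, with $B=S'$ and $C=T$, keeps the first inequality and gives $\sigma_Y^2(Y\mid T)<2\varepsilon$.

On $H_X$, Lemmas 4(1) and 3 give a parameter with $\sigma_X^2(X)=1$ and $\kappa>1-2\varepsilon$. By Lemma 4(3), some parameter on $H$ has

$$\Lambda(S)\ge(1-\varepsilon)(1-2\varepsilon)/(2\varepsilon).$$

*Part 3.* By part 2 we may assume (a). A directed path in $G$ from a vertex of $T$ to $Y$ then meets $\{X\}\cup S$, since otherwise it would violate (a). Hence $T\subseteq\mathrm{An}(\{X\}\cup S)$.

By Lemma 6, choose a parameter for which both terms on the right of (4) are smaller than $\varepsilon\sigma^2(X\mid T)$. Apply Lemma 2 with $k=X$, $B=T$ and $C=S$. Neither $\sigma^2(X\mid T)$ nor $\sigma^2(X\mid Z\cup T)$ depends on arrows leaving $T$. So we obtain

$$\kappa>(1-\varepsilon)\sigma^2(X\mid T),\qquad\sigma^2(X\mid S)<\varepsilon\sigma^2(X\mid T).$$

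Finally, set the coefficients of all arrows into $Y$ to zero. Since $Y$ is not an ancestor of $\{X\}\cup Z\cup S\cup T$, this leaves $M(S)$ unchanged and makes $N(S)=1$. Thus $\Lambda(S)>(1-\varepsilon)/\varepsilon$. Q.E.D.

Theorem 1 contains Proposition 1. The second hypothesis of that proposition gives (a) by (D1). The first gives $\sigma^2(X\mid S\cup T)=\sigma^2(X\mid T)$ for all parameters, and hence (b) by Lemma 6.

Condition (b) can be tested with at most three augmenting path searches for each fork. The whole test takes $O(p(p+q))$ time for a graph with $p$ vertices and $q$ arrows.

### 3.4 ALL BACK DOOR SETS vs. CONDITIONAL IV METHOD: NEW RESULTS

Let $R\supseteq Z\cup T$ be the set of observed nondescendants of $X$ in $G$. With hidden variables, the best back door set in $R$ can depend on the parameter (Henckel et al., 2022). We now compare $(Z,T)$ with this best set, without any ancestral assumption on $T$.

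**DEFINITION 4**

Let $A$ be an ancestral set containing $Y$. Delete $R\cup\{X\}$ from the moral graph of $A$, and let $L(A)$ be the component of $Y$. Let $\partial A$ be the set of deleted vertices that were adjacent to $L(A)$. Put

$$S_0=\partial A_0,\qquad A_1=\mathrm{An}(\{X,Y\}\cup S_0),\qquad S^*=\partial A_1.$$

□

Separators nearest to the response were used by van der Zander et al. (2015) and Smucler et al. (2022). Here that construction is applied twice. The first application finds observed variables that carry all the information $T$ has about $Y$. The second tries to extend them to a back door set.

**THEOREM 2**

The following are equivalent.

1. For every parameter there is a back door set $S\subseteq R$, possibly depending on the parameter, with $\Lambda(S)\le1$.
2. $S^*$ is a back door set contained in $R$, and it dominates $(Z,T)$.
3. $S^*\cap\Delta=\emptyset$. That is, $S^*$ is disjoint from $Z$, and $T$ d-separates $Z$ from $S^*\setminus T$ in $H$. □

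**PROOF**

Write $L_0=L(A_0)$ and $L_1=L(A_1)$. Since $X\notin A_0$, we have $S_0\subseteq R$. Statement 2 clearly implies statement 1.

*Statement 3 implies statement 2.* Since $X\in\Delta$, we have $X\notin S^*$. So $S^*\subseteq R$, and $S^*$ separates $Y$ from $X$ in the moral graph of $A_1$. By (D1), it is a back door set.

A directed path from $L_0$ to $\{Y\}\cup T$ stays in $L_0$ until it reaches $Y$ or $S_0$. Hence $L_0\cup S_0\subseteq A_1$. Every family in $A_0$ that meets $L_0$ lies in $L_0\cup S_0$, so the moral edges at $L_0$ are also present in $A_1$. It follows that $S_0\subseteq S^*$. By (D1), $S_0$ d-separates $Y$ from $T\setminus S_0$. Therefore

$$\sigma^2(Y\mid S^*)\le\sigma^2(Y\mid S_0)\le\sigma^2(Y\mid T).$$

Put $Q=E(X\mid Z,T)-E(X\mid T)$. This variable is uncorrelated with every variable outside $\Delta$, and hence with $S^*$. Therefore

$$\kappa=\mathrm{var}(Q)=\mathrm{cov}\big(Q,\ X-E(X\mid S^*)\big)\le\sqrt{\kappa\,\sigma^2(X\mid S^*)}.$$

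Thus $N(S^*)\le1$ and $M(S^*)\le1$.

*Statement 1 implies statement 3.* Suppose that $S^*$ meets $\Delta$. We construct one parameter with $\Lambda(S)>1$ for all back door sets $S\subseteq R$.

*Step 1: two kinds of back door sets.* In the moral graph of $A_1$, follow a path from $Y$ through $L_1$ to $S^*\cap\Delta$. Let $j$ be its first vertex in $\Delta$ and $h$ the preceding vertex. Then $h\in L_1$ and $h\notin\Delta\cup T$.

By (P1), $h$ is not a child of $j$. So $h$ has a child $k\in A_1$ that equals $j$ or is a child of $j$. Thus $k\in J$, and (P2) shows that $k\notin\mathrm{An}(\{Y\}\cup Z\cup T)$. In particular, $k\in\Delta$.

Since $A_1\subseteq A_0\cup\mathrm{An}(X)$, there is a directed path $\pi$ from $k$ to $X$, possibly of length zero. It avoids $\mathrm{An}(\{Y\}\cup Z\cup T)$, so it lies in $\Delta$ by (P1).

Every back door set $S\subseteq R$ is of at least one of the following kinds.

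* (I) Some $s\in S_0$ is not an ancestor of $\{Y\}\cup S$.
* (II) $S$ meets $\pi$.

Otherwise $A_1\subseteq\mathrm{An}(\{X,Y\}\cup S)$. Then $L_1$ and $\pi$ connect $Y$ to $X$ in the moral graph of the latter set while avoiding $S$, contrary to (D1).

*Step 2: a parameter on $H_Y$.* Let $R'\supseteq T$ be the part of $R$ in $H_Y$. By Lemma 4(2) and (D1), each $s\in S_0$ lies in $R'$ and is d-connected to $Y$ given $R'\setminus\{s\}$ in $H_Y$. By Lemma 3, the nonnegative rational function

$$\sigma_Y^2(Y\mid R'\setminus\{s\})-\sigma_Y^2(Y\mid R')$$

is not identically zero. Choose a parameter at which all these finitely many functions are positive.

For $s\in S_0\setminus\mathrm{An}(Y)$, let $R_s$ be $R'$ without the descendants of $s$ in $H$. Then $\sigma_Y^2(Y\mid R_s)>\sigma_Y^2(Y\mid R')$. The left side does not depend on arrows leaving $R'$. For arrows leaving $R_s$ this is Lemma 1, and the other vertices of $R'$ are not ancestors of $\{Y\}\cup R_s$.

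Lemma 2, with $B=R'$ and $C=T$, therefore gives one parameter with

$$\sigma_Y^2(Y\mid R_s)>\sigma_Y^2(Y\mid T)\qquad\text{for all }s\in S_0\setminus\mathrm{An}(Y).$$

If $S$ is of kind (I), its part in $H_Y$ lies in some $R_s$. There are finitely many sets $S$. So for some $\gamma>0$ we have $N_Y(S)\ge1+\gamma$ for all sets of kind (I), and $N_Y(S)\ge\gamma$ for all sets.

*Step 3: a parameter on $H_X$.* By Lemma 4(1), we may apply Lemma 3 in $H_X$ to $k$, with $B=Z$ and $C=T\cap J$. The vertices of $\pi$ after $k$ are not ancestors of $Z\cup T\cup\{k\}$, so all arrows into them have coefficient zero. Reset the coefficients along $\pi$ to 1, and give these vertices error variances with sum at most $\varepsilon$.

Now $X$ equals $V_k$ plus noise independent of $V_k$, $Z$ and $T\cap J$. Hence $\kappa>1-2\varepsilon$ and $\sigma_X^2(X)\le1+\varepsilon$. If $S$ meets $\pi$, then also $\sigma_X^2(X\mid S)\le\varepsilon$.

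By Lemma 4(3), one parameter on $H$ satisfies

$$\Lambda(S)\ge(1+\gamma)\frac{1-2\varepsilon}{1+\varepsilon}\ \text{ for kind (I)},\qquad\Lambda(S)\ge\gamma\,\frac{1-2\varepsilon}{\varepsilon}\ \text{ for kind (II)}.$$

Since $\gamma$ does not depend on $\varepsilon$, both bounds exceed 1 for small $\varepsilon$. Q.E.D.

Statement 3 can be checked in $O(p+q)$ time. A moral graph can be searched by visiting each family once, and $\Delta$ is found by one search for open walks.

As a special case, let $O$ be the set of nondescendants of $X$ that are parents of $Y$ or of a mediator in $G$. This is the optimal adjustment set of Henckel et al. (2022). If $O\subseteq R$, then $L_1$ consists of $Y$ and the mediators, and $S^*=O$. By (P1), a vertex of $O\cap\Delta$ would force $Y\in\Delta$. So $O$ dominates every conditional IV estimator whenever it is observed.

## 4 NUMERICAL AND GRAPHICAL EXAMPLES

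**The tripod condition goes beyond d-separation.** Let $G_1$ have the arrows

$$Z\to T_1,\quad U\to T_1,\quad W\to T_1,\quad U\to X,\quad T_1\to Y,\quad X\to Y,$$

and let $T=\{T_1\}$. Obtain $G_2$ by adding a vertex $T_2$ with the same parents and child as $T_1$, and there let $T=\{T_1,T_2\}$. In both diagrams, $S=T\cup\{W\}$ is a back door set, $Z$ is a conditional IV given $T$, and (a) holds. The forks are $Z$, $U$ and $W$.

In $G_1$, each fork has three neighbours, one of which is a non-terminal leaf. So there is no tripod, and $S$ dominates $(Z,T)$. In $G_2$, the paths

$$U-[X],\qquad U-[T_1]-Z-[z^*],\qquad U-[T_2]-W-[s^*]$$

form a tripod, and the variance ratio is unbounded.

The two diagrams have the same d-separations when $T$ is treated as a unit. Any chain of sound d-separation rules on sets of variables that proved domination in $G_1$ would thus also prove it in $G_2$. So no such chain exists.

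Table 1 evaluates (1). The variables $Z,U,W$ have variance 1, all other errors have variance $\eta$, and $X=U+\epsilon_X$. In $G_1$ we take $T_1=U+Z+W+\epsilon_1$. In $G_2$ we take $T_1=U+Z+\epsilon_1$ and $T_2=U+W+\epsilon_2$.

Table 1: The variance ratio $\Lambda(S)$

| | $\eta=1$ | $\eta=0.1$ | $\eta=0.01$ | $\eta=0.001$ |
|---|---|---|---|---|
| $G_1$ | 0.05 | 0.25 | 0.32 | 0.33 |
| $G_2$ | 0.07 | 1.47 | 16.4 | 166 |

**A hidden confounder.** Take the arrows $Z\to X$, $W\to X$, $U\to W$, $U\to Y$ and $X\to Y$, with $U$ hidden and $T=\emptyset$. Proposition 1 does not apply. Here $S^*=\{W\}$ and $\Delta=\{Z,X\}$, so adjustment for $W$ dominates the IV estimator.

Now add the arrow $Z\to W$. Both methods remain valid, but $S^*=\{W,Z\}$ meets $\Delta$. By Theorem 2, for some parameter the IV estimator is more accurate than every observed back door set.

**The ancestral assumption in Theorem 1(3) cannot be dropped.** Take the arrows $U\to X$, $U\to Z$, $U\to T_1$, $W\to T_1$ and $X\to Y$, with $T=\{T_1\}$ and $S=\{W\}$. There is a tripod with centre $U$. Nevertheless $N(S)=1$ and $\sigma^2(X\mid S)=\sigma^2(X)\ge\kappa$, so $S$ dominates $(Z,T)$.

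## 5 CONCLUSION

This paper gave two exact conditions for preferring the back door criterion to the conditional IV method. For a fixed back door set, and IV covariates that are ancestors of the response or of that set, the variance ratio is either always at most 1 or unbounded. One d-separation and a search for a tripod decide which case holds. For an arbitrary conditional IV estimator, one d-separation decides whether the best observed back door set is always at least as accurate, and in that case $S^*$ may be used.

One case remains open. For a fixed $S$ and IV covariates outside $\mathrm{An}_G(\{Y\}\cup S)$, we have shown that (a) is necessary and that (a) and (b) together are sufficient, but we have no exact condition.

## 6 APPENDIX

Each vertex counts as its own ancestor and descendant. $\mathrm{An}(B)$ is the set of ancestors of $B$, and $A$ is *ancestral* if $\mathrm{An}(A)=A$. A *sink* has no children. A *mediator* is an inner vertex of a directed path from $X$ to $Y$ in $G$.

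A *family* is a vertex together with its parents. The *moral graph* of an ancestral set $A$ joins two vertices when both belong to the family of some vertex of $A$.

A *walk* may repeat vertices and arrows, whereas a *path* may not. An inner occurrence of a vertex is a *collider* if both adjacent arrows point to it. A path is *d-connecting* given $C$ if its colliders lie in $\mathrm{An}(C)$ and its other vertices lie outside $C$. A walk is *open* given $C$ if its colliders lie in $C$ and all its other occurrences of vertices lie outside $C$.

For disjoint sets $B,B',C$, the set $C$ *d-separates* $B$ from $B'$ if no d-connecting path joins them. This implies conditional independence, and it is equivalent to each of the following.

* (D1) $C$ separates $B$ from $B'$ in the moral graph of $\mathrm{An}(B\cup B'\cup C)$ (Lauritzen et al., 1990).
* (D2) No walk between $B$ and $B'$ is open given $C$ (Shachter, 1998).

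### REFERENCES

Brito, C. and Pearl, J. (2002). Generalized instrumental variables. *Proceedings of UAI*.

Geiger, D. and Pearl, J. (1990). On the logic of causal models. *Uncertainty in Artificial Intelligence 4*.

Henckel, L., Buttenschön, M. and Maathuis, M. H. (2024). Graphical tools for selecting conditional instrumental sets. *Biometrika*. arXiv:2208.03697.

Henckel, L., Perković, E. and Maathuis, M. H. (2022). Graphical criteria for efficient total effect estimation via adjustment in causal linear models. *Journal of the Royal Statistical Society B*. arXiv:1907.02435.

Kela, A., von Prillwitz, K., Åberg, J., Chaves, R. and Gross, D. (2020). Semidefinite tests for latent causal structures. *IEEE Transactions on Information Theory*. arXiv:1701.00652.

Kim, J., Youn, Y. D., Yoo, S., Cho, S. and Lee, S. (2026). Uniformly optimal nonparametric adjustment: a complete graphical characterization. arXiv:2612.33308.

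Kuroki, M. and Cai, Z. (2004). Selection of identifiability criteria for total effects by using path diagrams. *Proceedings of UAI*. arXiv:1207.4140.

Lauritzen, S. L., Dawid, A. P., Larsen, B. N. and Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks*.

Pearl, J. (2000). *Causality*. Cambridge University Press.

Runge, J. (2021). Necessary and sufficient graphical conditions for optimal adjustment sets in causal graphical models with hidden variables. *NeurIPS*. arXiv:2102.10324.

Shachter, R. D. (1998). Bayes-Ball: the rational pastime. *Proceedings of UAI*.

Smucler, E., Sapienza, F. and Rotnitzky, A. (2022). Efficient adjustment sets in causal graphical models with hidden variables. *Biometrika*. arXiv:2004.10521.

van der Zander, B., Textor, J. and Liśkiewicz, M. (2015). Efficiently finding conditional instruments for causal inference. *Proceedings of IJCAI*.
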